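\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Online Multi-Kernel Learning with Node-Specific Weights: Optimal Logarithmic Regret in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed online multi-kernel learning, the nodes share $P$ functions and each node mixes them with its own weights. Fitting this model is NP-hard, and known efficient methods either need well-conditioned inputs or guarantee only regret of order $\sqrt T$. For every fixed $P$, we give a polynomial-time algorithm whose average regret per node is $(P+o(1))\ln T$, plus a start-up term, once the number of nodes exceeds a polynomial in $\ln T$ and the number of features $D$. The result is for the squared loss with independent noise. Each node may have its own arbitrary input distribution, and the nodes communicate only by quantized gossip. The leading constant is optimal even for a learner that is told the shared functions, whereas an isolated node pays $D\ln T$. Under a standard cryptographic assumption, neither the restriction on $P$ nor the noise model can be dropped.
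\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} in a network often observe different mixtures of the same few phenomena. Ideally, the network would learn the phenomena jointly and leave each sensor to estimate only its mixing weights. The difficulty is that each sensor sees its own, possibly very small, part of the input space.

Distributed Online Multi-Kernel Learning (OMKL) has this structure. Ortega and Jafarkhani \cite{OJ}, building on \cite{SKJ,HC}, pose an optimization problem with one shared function per kernel and separate kernel weights at every node, and give a quantized gossip algorithm for any connected graph. Their regret bound, however, compares the network with a single function from a single kernel. It is of order $\sqrt T$ per node, which isolated nodes also achieve. For adversarial data, cooperation cannot improve on isolated learning in the worst case \cite{Patel,Li}. This letter returns to the problem with node-specific weights and determines what a large network can gain on it, in polynomial time, when the data are noisy measurements of the model.

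In feature space, the problem is multi-task regression with a shared $P$-dimensional subspace. The least-squares fit is statistically efficient \cite{Du}, but computing it is NP-hard already for $P=1$ \cite{GG}. The polynomial-time methods of \cite{TJJ,Collins,Thek} assume isotropic inputs and sufficiently diverse weights. The method of \cite{Zhang} allows different covariances, but it inverts each of them and needs a good initial point. Sharp rates for estimating the subspace are studied in \cite{CCK}. Without assumptions on the inputs, convex relaxations apply to related models, even with adversarial labels, but they guarantee regret of order $\sqrt T$ per node \cite{HKS,HPT}. To our knowledge, no polynomial-time method was known to reach the parametric rate for arbitrary node-specific inputs, even for $P=1$.

We reach that rate with the optimal constant. The algorithm does not estimate the shared subspace, which need not be identifiable. It instead computes a short list of eigenvectors in the $P$-th exterior power of the feature space. Such a vector usually represents no subspace at all, but it still gives every node a linear smoother with at most $P$ degrees of freedom.

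The ingredients have precedents. Exterior (Pl\"ucker) coordinates are used in \cite{Tsakiris} to study noiseless matrix completion. Lemma~\ref{lem:smoother} is the Pauli bound for fermionic density matrices \cite{Coleman}. Alternating outlier removal with the construction of a decision list comes from work on noisy halfspaces \cite{BFKV,DV}. Predicting with the unseen label set to zero follows \cite{Vovk,FW}.

\section{Problem formulation}

Consider $J$ nodes on a connected undirected graph. At each time $t=1,\dots,T$, every node $j$ receives an input $x_t^j$, predicts $\hat y_t^j$, and then observes $y_t^j\in\R$. As in \cite{OJ}, each of $P$ kernels is replaced by a finite feature map $z_p$, such as random Fourier features \cite{RR}. The model at Node $j$ is
\begin{equation}\label{eq:model}
f^j(x)=\sum_{p=1}^P w_p^j f_p(x),\qquad f_p(x)=\theta_p^\top z_p(x).
\end{equation}
Stack the feature maps into $z(x)\in\R^D$, where $D>P$, and scale so that $\norm{z(x)}\le1$. Then $f^j(x)=\beta_j^\top z(x)$, and all the $\beta_j$ lie in one $P$-dimensional subspace. We use no other property of \eqref{eq:model}, so the weights may be any real numbers and the kernels may coincide. The average regret per node is
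\begin{equation}\label{eq:regret}
\Reg_T=\frac1J\sum_{j=1}^J\sum_{t=1}^T\E\big[(\hat y_t^j-y_t^j)^2-(f^j(x_t^j)-y_t^j)^2\big].
\end{equation}

Communication follows \cite{OJ}. The graph carries a symmetric doubly stochastic gossip matrix with absolute spectral gap $\rho>0$. Messages pass through a random quantizer with $\E\norm{Q(v)-v}^2\le(1-\delta)\norm v^2$, where $\delta>0$. We use the following consequence of \cite[Thm.~2]{KSJ}. If the nodes start from vectors $v_j$ with mean $\bar v$, then $s$ steps of hidden-state quantized gossip, with the step size given there, produce vectors $v_j^{(s)}$ with
\begin{equation}\label{eq:gossip}
\E\sum_j\norm{v_j^{(s)}-\bar v}^2\le 2\Big(1-\frac{\rho^2\delta}{82}\Big)^s\sum_j\norm{v_j}^2 .
\end{equation}

We also need some exterior algebra. Any orthonormal basis $e_1,\dots,e_m$ of $\R^m$ gives an orthonormal basis $e_I=e_{i_1}\wedge\dots\wedge e_{i_P}$ of $\bigwedge^P\R^m$, indexed by the sets $I=\{i_1<\dots<i_P\}$. The norm of $v_1\wedge\dots\wedge v_P$ is the volume spanned by its factors. A matrix $Z\in\R^{m\times D}$ induces the linear map
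\[
Z^\wedge:\ u_1\wedge\dots\wedge u_P\mapsto Zu_1\wedge\dots\wedge Zu_P,
\]
which satisfies $\norm{Z^\wedge}\le\norm Z^P$ and $(Z^\wedge)^\top Z^\wedge=(Z^\top Z)^\wedge$. We identify $\bigwedge^P\R^D$ with $\R^n$, where $n=\binom DP\ge D$.

Let $B\ge1$ be a known integer bound on all the norms $\norm{\beta_j}$, and set
\begin{equation}\label{eq:params}
K=2BDJT,\quad L=\lceil24Pn\ln K\rceil,\quad \mu=K^{-9P},\quad\lambda=J^{-2/3},\quad R=1+2\sqrt{\ln K}.
\end{equation}
To \emph{round} a vector or matrix is to round each entry to the nearest multiple of $K^{-20P}$. Rounded matrices carry a tilde. The letter $C$ denotes absolute constants that may change from line to line.

\section{Algorithm and Regret Analysis}

We first describe what the network does with $m\le T$ samples per node. Let $Z_j\in\R^{m\times D}$ have the feature vectors of Node $j$ as its rows. Let $y_j\in\R^m$ hold its labels, and write $\mathbf f_j=Z_j\beta_j$.

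For a design $Z\in\R^{m\times D}$, let $\Pi(Z)$ be the orthogonal projector onto its column space. For $0\ne\psi\in\R^n$, define symmetric matrices $M(Z)$ and $\Gamma(Z,\psi)$ by
\begin{equation}\label{eq:gamma}
M(Z)=(Z^\top Z)^\wedge+\mu I,\qquad
v^\top\Gamma(Z,\psi)v=\frac{\norm v^2\norm{Z^\wedge\psi}^2-\norm{v\wedge Z^\wedge\psi}^2}{\psi^\top M(Z)\psi}\quad(v\in\R^m).
\end{equation}
If $\psi=u_1\wedge\dots\wedge u_P$, then $\Gamma(Z,\psi)y$ is a shrunken least-squares fit of $y$ on $Zu_1,\dots,Zu_P$. The algorithm optimizes over all $\psi$.

Let $r=\min\{m,D\}$. Using only $Z_j$, Node $j$ picks an orthogonal projector $H_j$ of rank $r$ whose range contains the columns of $Z_j$. It forms the $n\times n$ matrices
\begin{equation}\label{eq:MN}
M_j=M(Z_j),\qquad N_j=\Phi_j(y_j)^\top\Phi_j(y_j),\qquad\text{where}\quad
\Phi_j(v)\psi=\big(H_jv\wedge Z_j^\wedge\psi,\ \sqrt\mu\,H_jv\otimes\psi\big).
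\end{equation}
For a set $S$ of nodes, a subscript $S$ denotes the sum over $S$, as in $M_S=\sum_{j\in S}M_j$. Call a design \emph{thin} if fewer than $P$ of its singular values are at least $1/(BJ)$.

Algorithm~\ref{alg:list} turns the data of a group of nodes into a list of vectors. Each pass discards the nodes that have too much influence on the sums. If this changes the sums little, it solves a generalized eigenvalue problem and retires the nodes that carry enough weight in the solution.

\begin{algorithm}[htbp]
\caption{The list of a group of nodes}\label{alg:list}
\begin{algorithmic}[1]
\STATE Let $S$ be the members of the group whose designs are not thin, and let $\calL$ be empty.
\WHILE{$S\neq\emptyset$}
\STATE Set $\ell_j=\tr(\tilde M_S^{-1}\tilde M_j)$ for $j\in S$, and $O=\{j\in S:\ell_j>\lambda\}$.
\STATE Remove $O$ from $S$. These nodes are \emph{discarded}.
\IF{$\sum_{j\in O}\ell_j<1/2$}
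\STATE Minimize $\psi^\top\tilde N_S\psi$ subject to $\psi^\top\tilde M_S\psi=3J$. Round the minimizer and append the result $\psi$ to $\calL$.
\STATE Remove from $S$ all $j$ with $\psi^\top\tilde M_j\psi\ge1$. These nodes are \emph{served} by $\psi$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A pass needs at most three network sums: $\tilde M_S$ before and after Line 4, and $\tilde N_S$. The first two determine the test in Line 5. Each sum is computed by quantized gossip, with nodes outside $S$ contributing zero. Every node multiplies its estimate of the mean by $J$ and rounds. With high probability this gives the exact sum, so all nodes in the network compute the same list.

A list $\calL$ assigns a smoother $\Gamma_\calL(Z)$ to every design:
\begin{itemize}
\item If $Z$ is thin, $\Gamma_\calL(Z)$ projects onto the left singular vectors whose singular values are at least $1/(BJ)$.
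\item Otherwise, $\Gamma_\calL(Z)=\Gamma(Z,\psi)$ for the first $\psi\in\calL$ with $\psi^\top\tilde M(Z)\psi\ge1$. If there is no such $\psi$, then $\Gamma_\calL(Z)=0$.
\end{itemize}
For a square matrix $A$ and $\chi\in\{0,1\}$, let $A^{(\chi)}=A-\chi\diag(A)$. Given $\calL$, $Z$ and labels $y$, define the estimate $\hat{\mathbf f}^{(\chi)}$ as the Euclidean projection of $\Gamma_\calL(Z)^{(\chi)}y$ onto the box
\begin{equation}\label{eq:box}
\big\{v\in\R^m:\ |v_s-(\Pi^{(\chi)}y)_s|\le R\sqrt{\Pi_{ss}}\ \text{ for all } s\big\},\qquad \Pi=\Pi(Z).
\end{equation}
The box is a local confidence region that limits the damage from a poor list. The $s$-th entry of $\hat{\mathbf f}^{(1)}$ does not depend on the $s$-th label, so it can serve as a prediction. Algorithm~\ref{alg:online} uses it in this way. There, $\tau\ge1$ is the number of time instants allowed for two runs of Algorithm~\ref{alg:list}.

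\begin{algorithm}[htbp]
\caption{OMKL with node-specific weights at Node $j$}\label{alg:online}
\begin{algorithmic}[1]
\STATE Join one of two groups by flipping a fair coin $\varsigma_j\in\{+1,-1\}$.
\STATE At each time $t\le2\tau$, predict the last entry of $\Pi(Z)^{(1)}y$ for the inputs $x_1^j,\dots,x_t^j$.
\FOR{$i=1,2,\dots$, with $m=i\tau$}
\STATE At times $m<t\le m+\tau$, take part in computing both groups' lists from the first $m$ samples.
\STATE At times $m+\tau<t\le m+2\tau$, predict the last entry of $\hat{\mathbf f}^{(1)}$ for the inputs $x_1^j,\dots,x_{m-1}^j,x_t^j$, using the list of the \emph{other} group.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on three assumptions.

\begin{assumption}\label{as:model}
The vectors $\beta_1,\dots,\beta_J$ have norm at most $B$ and lie in an unknown subspace of dimension $P$.
\end{assumption}

\begin{assumption}\label{as:noise}
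The labels are $y_t^j=f^j(x_t^j)+\xi_t^j$. Given the inputs, the $\xi_t^j$ are independent, have mean zero and a common unknown variance $\sigma^2$, and satisfy $\E e^{u\xi_t^j}\le e^{u^2/2}$ for all $u\in\R$. In particular, $\sigma\le1$.
\end{assumption}

\begin{assumption}\label{as:iid}
The samples of Node $j$ are i.i.d.\ from a distribution that may depend arbitrarily on $j$, and $|f^j(x_t^j)|\le1$. Different nodes are independent.
\end{assumption}

\begin{thm}\label{thm:main}
Suppose that $CL^2/(\rho^2\delta)$ gossip steps on $n\times n$ matrices fit in $\tau$ time instants. Under Assumptions \ref{as:model}--\ref{as:iid}, Algorithm~\ref{alg:online} satisfies
\begin{equation}\label{eq:main}
\Reg_T\le(\sqrt P+\varepsilon)^2(1+\ln T)+\min\{2\tau,\ D(1+\ln2\tau)\},\qquad \varepsilon=\frac{CL^2}{J^{1/6}}.
\end{equation}
Apart from gossip, each node performs a number of linear algebra operations polynomial in $L$ and $T$, on matrices of size polynomial in $L$ and $T$.
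\end{thm}

For fixed $P$, we have $L=O(D^P\ln K)$, so the algorithm runs in polynomial time, and $\varepsilon\to0$ as $J/L^{12}\to\infty$. No condition number, incoherence or diversity parameter appears, and $B$ enters only through its logarithm. The graph and the quantizer affect only the last term of \eqref{eq:main}. That term is at most $2$ when links are fast enough that $\tau=1$. With one gossip step per time instant, it is $O(D\ln(L/(\rho\delta)))$, which grows with $T$ only like $\ln\ln T$.

Theorem~\ref{thm:main} follows from a result in which the inputs need not be random.

\begin{thm}\label{thm:fixed}
Fix any designs $Z_1,\dots,Z_J\in\R^{m\times D}$ with $m\le T$ and rows of norm at most one. Split the nodes by fair coins, run Algorithm~\ref{alg:list} on each group with exact network sums, and let each node use the list of the other group. Under Assumptions \ref{as:model} and \ref{as:noise},
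\begin{equation}\label{eq:fixed}
\Big(\frac1J\sum_j\E\norm{\hat{\mathbf f}^{(0)}_j-\mathbf f_j}^2\Big)^{1/2}\le\sigma\sqrt P+\frac{CL^2}{J^{1/6}}.
\end{equation}
If all entries of the $\mathbf f_j$ lie in $[-1,1]$, the same holds for $\hat{\mathbf f}_j^{(1)}$ with $\sqrt P$ in place of $\sigma\sqrt P$.
\end{thm}

For example, let the rows of $Z_j$ be standard basis vectors. Then \eqref{eq:fixed} denoises a tall matrix of rank $P$ observed on an arbitrary pattern of $m$ entries per row. The squared error per row is at most $\sigma^2P+o(1)$, and $\sigma^2P$ is the error of a least-squares fit with $P$ known regressors.

The proofs use four lemmas. Lemma~\ref{lem:smoother} bounds the degrees of freedom of the smoothers, and Lemma~\ref{lem:progress} shows that Algorithm~\ref{alg:list} ends quickly. Lemma~\ref{lem:witness} exhibits one vector that is good for all nodes. Lemma~\ref{lem:bias} deduces that the computed vectors are good for the nodes that they serve. Until the proof of Theorem~\ref{thm:main}, the designs are fixed and the network sums are exact. We measure the bias of a smoother at Node $j$ by
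\[
\res_j(\Gamma)=\mathbf f_j^\top(I-\Gamma)\mathbf f_j .
\]

\begin{lemma}\label{lem:smoother}
Let $\psi\neq0$, $\omega=Z^\wedge\psi$ and $c=\norm\omega^2/(\psi^\top M(Z)\psi)\in[0,1]$. Then $0\preceq\Gamma(Z,\psi)\preceq\Pi(Z)$ and $\tr\Gamma(Z,\psi)=cP$. If $\psi=u_1\wedge\dots\wedge u_P$ and $\omega\ne0$, then $\Gamma(Z,\psi)$ is $c$ times the projector onto the span of $Zu_1,\dots,Zu_P$.
\end{lemma}

\begin{proof}
Take any orthonormal basis of $\R^m$ and write $\omega=\sum_I\omega_Ie_I$. At $v=e_i$, the numerator in \eqref{eq:gamma} equals $\sum_{I\ni i}\omega_I^2$. These numbers lie in $[0,\norm\omega^2]$ and sum to $P\norm\omega^2$. Every unit vector belongs to some orthonormal basis, so $0\preceq\Gamma\preceq cI$ and $\tr\Gamma=cP$.

If $\omega\in\bigwedge^PW$ for a subspace $W$, the numerator vanishes for $v\perp W$. Hence $\Gamma$ is at most $c$ times the projector onto $W$. Taking $W$ to be the column space of $Z$ gives the first claim. For the second, take $W$ to be the span of the $Zu_p$. The two sides then have the same trace, so they are equal.
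\end{proof}

It follows that $0\preceq\Gamma_\calL(Z)\preceq I$ and $\tr\Gamma_\calL(Z)\le P$ for every list. It also follows that $H_j\Gamma(Z_j,\psi)H_j=\Gamma(Z_j,\psi)$, so \eqref{eq:gamma} and \eqref{eq:MN} give
\begin{equation}\label{eq:identity}
\norm{\Phi_j(v)\psi}^2=(\psi^\top M_j\psi)\;v^\top\big(H_j-\Gamma(Z_j,\psi)\big)v\ \le\ (\psi^\top M_j\psi)\norm{H_jv}^2 .
\end{equation}

We next record the effect of rounding. Since $n\le K^P$, rounding changes an $n\times n$ matrix by at most $K^{-19P}$ in operator norm. Since $M_j\succeq\mu I$,
\begin{equation}\label{eq:round}
\pm(\tilde M_j-M_j)\preceq K^{-10}M_j,\qquad \pm(\tilde N_j-N_j)\preceq K^{-10}M_j .
\end{equation}
Also $\norm{Z_j}^2\le T$, so for $S\ne\emptyset$ the eigenvalues of $M_S$ and $\tilde M_S$ lie in $[\mu/2,K^P]$. Rounding therefore moves a vector by at most $K^{-19}$ in the norm defined by either matrix. In particular, the vector appended in Line 6 satisfies $2J\le\psi^\top\tilde M_S\psi\le4J$.

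\begin{lemma}\label{lem:progress}
Algorithm~\ref{alg:list} makes at most $L$ passes and discards at most $LJ^{2/3}$ nodes. At all times, its list belongs to a fixed family of at most $e^{2L^2}$ lists.
\end{lemma}

\begin{proof}
While $S\neq\emptyset$, the potential $\ln\det\tilde M_S$ is nonincreasing and stays in an interval of length $11Pn\ln K$. By concavity of $\ln\det$, removing a proper subset $S'$ of $S$ lowers it by at least $\tr(\tilde M_S^{-1}\tilde M_{S'})$.

Thus Line 4 lowers the potential by at least $\sum_{j\in O}\ell_j\ge\lambda|O|$, unless it empties $S$. In that case $\lambda|O|\le\sum_j\ell_j=n$. Hence at most $(11Pn\ln K+n)/\lambda\le LJ^{2/3}$ nodes are discarded in total.

Consider a pass other than the last. If the test in Line 5 fails, Line 4 has lowered the potential by at least $1/2$. Otherwise, the unserved nodes contribute at most $J$ to $\psi^\top\tilde M_S\psi\ge2J$. The served set $S'$ then satisfies
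\[
\tr(\tilde M_S^{-1}\tilde M_{S'})\ge\frac{\psi^\top\tilde M_{S'}\psi}{\psi^\top\tilde M_S\psi}\ge\frac12 .
\]
So there are at most $22Pn\ln K+1\le L$ passes.

Finally, each appended vector has $\norm\psi^2\le8J/\mu\le K^{12P}$ and is rounded. It therefore takes fewer than $K^{27Pn}$ values, and there are at most $K^{27PnL}\le e^{2L^2}$ lists of length at most $L$.
\end{proof}

\begin{lemma}\label{lem:witness}
Under Assumption~\ref{as:model}, there is $\psi^*\neq0$ such that, for every $j$ whose design is not thin,
\[
\res_j(\Gamma(Z_j,\psi^*))\le2J^{-2},\qquad\tr\Gamma(Z_j,\psi^*)\ge P-J^{-2}.
\]
\end{lemma}

\begin{proof}
A design may annihilate part of the shared subspace, so we perturb that subspace. Let $U\in\R^{D\times P}$ be an orthonormal basis of it. Put $a=1/(BJ)$ and $b=a/(2D\sqrt T)$. Let $u_1,\dots,u_P$ be the columns of $U+bG$, where $G$ has independent standard normal entries. By Markov's inequality, $\norm G_F\le2D$ with probability at least $3/4$.

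Fix $p$ and a design $Z_j$ that is not thin, and condition on $u_1,\dots,u_{p-1}$. The span of the top $P$ left singular vectors of $Z_j$ contains a unit vector $v$ orthogonal to $Z_ju_1,\dots,Z_ju_{p-1}$. The variable $v^\top Z_ju_p$ is normal with standard deviation $b\norm{Z_j^\top v}\ge ab$. Hence, except with probability $1/(2JP)$, the distance from $Z_ju_p$ to the span of $Z_ju_1,\dots,Z_ju_{p-1}$ is at least $ab/(2JP)$.

By a union bound, some $G$ with $\norm G_F\le2D$ satisfies all these distance bounds. Fix it and let $\psi^*=u_1\wedge\dots\wedge u_P$. Since $\norm{u_p}\le2$,
\[
\frac{\norm{Z_j^\wedge\psi^*}}{\norm{\psi^*}}\ge\Big(\frac{ab}{4JP}\Big)^P\ge K^{-3P}.
\]
The constant of Lemma~\ref{lem:smoother} thus satisfies $1-c\le\mu K^{6P}\le K^{-3}$, which gives the trace bound. The distance from $\mathbf f_j$ to the span of the $Z_ju_p$ is at most $\norm{Z_j}\,\norm{bG}\,B\le1/J$. Lemma~\ref{lem:smoother} now gives $\res_j\le J^{-2}+K^{-3}\norm{\mathbf f_j}^2\le2J^{-2}$, because $\norm{\mathbf f_j}^2\le B^2T$.
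\end{proof}

\begin{lemma}\label{lem:bias}
Fix a group, let $J\ge L^3$, and suppose that Assumptions \ref{as:model} and \ref{as:noise} hold. With probability at least $1-2/J$, the list $\calL$ of the group satisfies
\[
\sum_{j}\res_j(\Gamma_\calL(Z_j))\le CL^4J^{2/3},
\]
where the sum runs over the members that are not discarded.
\end{lemma}

\begin{proof}
Consider a pass that reaches Line 6. The set $S$ and the numbers $\ell_j$ are determined by the number of the pass and the list so far. By Lemma~\ref{lem:progress}, they range over a nonrandom family of at most $Le^{2L^2}$ possibilities. Fix one of them.

By the test in Line 5, the matrix $\tilde M_S$ after Line 4 is at least half of its value before Line 4, in the semidefinite order. Together with \eqref{eq:round}, this gives
\begin{equation}\label{eq:leverage}
M_j\preceq3\ell_jM_S\ \text{ and }\ \ell_j\le\lambda\quad(j\in S),\qquad\sum_{j\in S}\ell_j\le n .
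\end{equation}
Let $F=\sum_{j\in S}\Phi_j(\mathbf f_j)^\top\Phi_j(\mathbf f_j)$. For $\psi\neq0$, define
\[
q(\psi)=\frac{\psi^\top N_S\psi}{\psi^\top M_S\psi},\qquad
p_j(\psi)=\frac{\psi^\top M_j\psi}{\psi^\top M_S\psi},\qquad
h(\psi)=\frac{\psi^\top F\psi}{\psi^\top M_S\psi}=\sum_{j\in S}p_j(\psi)\res_j(\Gamma(Z_j,\psi)).
\]
The last equality is \eqref{eq:identity}. The weights $p_j(\psi)$ sum to one over $S$.

\emph{Concentration.} Choose a basis $\phi_1,\dots,\phi_n$ of $\R^n$ that is orthonormal for $M_S$ and orthogonal for $F$, and put $F_a=\phi_a^\top F\phi_a$. Let $\xi_j=y_j-\mathbf f_j$. Since $\Phi_j(v)$ is linear in $v$, the form $N_S$ has the matrix $\diag(F_1,\dots,F_n)+X+X^\top+Y$ in this basis, where
\[
X_{ab}=\sum_{j\in S}\langle\Phi_j(\mathbf f_j)\phi_a,\Phi_j(\xi_j)\phi_b\rangle,\qquad
Y_{ab}=\sum_{j\in S}\langle\Phi_j(\xi_j)\phi_a,\Phi_j(\xi_j)\phi_b\rangle .
\]
By \eqref{eq:identity} and \eqref{eq:leverage}, $\norm{\Phi_j(v)\phi_b}^2\le3\ell_j\norm{H_jv}^2$. Thus $X_{ab}$ is a linear form in the noise whose coefficient vector has squared norm at most $3\lambda F_a$. Likewise, $Y_{ab}$ is a quadratic form in the noise with a block diagonal matrix $A$. Its $j$-th block has rank at most $D$ and norm at most $3\ell_j$, so $\norm A\le3\lambda$ and $\norm A_F^2\le9Dn\lambda$.

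The Hanson--Wright inequality \cite[Thm.~1.1]{RV} states that, for independent centered variables with the sub-Gaussian bound of Assumption~\ref{as:noise},
\[
\Pr\big(|\xi^\top A\xi-\E\,\xi^\top A\xi|>C(\norm A_F\sqrt u+\norm Au)\big)\le2e^{-u}\qquad(u>0).
\]
Apply it to $Y_{ab}$, and the sub-Gaussian tail bound to $X_{ab}$, with $u=4L^2$. Since $D\le n\le L$, we obtain
\begin{equation}\label{eq:entries}
|X_{ab}|\le CL\sqrt{\lambda F_a},\qquad|Y_{ab}-\E Y_{ab}|\le CL^2\sqrt\lambda .
\end{equation}
These bounds hold for all $a,b$ and all the possibilities above, except with probability $4n^2Le^{-2L^2}\le1/J$. In addition, $\norm{\mathbf f_j}\le K/2$ and $\E\norm{H_j\xi_j}^2\le D$. By Markov's inequality, $\max_j\norm{H_jy_j}\le K$ except with probability $4DJ/K^2\le1/J$. Assume from now on that both events hold.

Write $\psi=\sum_a\alpha_a\phi_a$, scaled so that $\norm\alpha=1$. Then $\sum_a|\alpha_a|\le\sqrt n$ and $\sum_a|\alpha_a|\sqrt{F_a}\le\sqrt{nh(\psi)}$. By \eqref{eq:entries},
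\[
2|\alpha^\top X\alpha|\le CL^2\sqrt{\lambda h(\psi)}\le\tfrac12h(\psi)+CL^4\lambda,\qquad
|\alpha^\top(Y-\E Y)\alpha|\le CL^3\sqrt\lambda .
\]
The value of $\alpha^\top(\E Y)\alpha$ follows from \eqref{eq:identity} and $\tr H_j=r$. Since $L\sqrt\lambda\le1$, we conclude that for all $\psi\neq0$,
\begin{equation}\label{eq:sandwich}
\Big|q(\psi)-h(\psi)-\sigma^2\sum_{j\in S}p_j(\psi)\big(r-\tr\Gamma(Z_j,\psi)\big)\Big|\le\tfrac12h(\psi)+\Delta,\qquad\Delta=CL^3J^{-1/3}.
\end{equation}

\emph{Comparison with $\psi^*$.} Let $\psi$ be the vector appended in this pass. Before rounding, it minimizes the version of $q$ formed from the rounded matrices. By \eqref{eq:identity}, $0\preceq N_S\preceq K^2M_S$. By \eqref{eq:round}, rounding the matrices therefore changes the quotient by at most $4K^{-8}$ at every point. Rounding the minimizer changes $q$ by less than $K^{-8}$. Hence $q(\psi)\le q(\psi^*)+1/J$.

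Now apply \eqref{eq:sandwich} to both vectors, using Lemma~\ref{lem:smoother} for $\psi$ and Lemma~\ref{lem:witness} for $\psi^*$:
\[
q(\psi)\ge\sigma^2(r-P)+\tfrac12h(\psi)-\Delta,\qquad q(\psi^*)\le\sigma^2(r-P)+4J^{-2}+\Delta .
\]
The two vectors may weight the nodes very differently, but the noise term $\sigma^2(r-P)$ is the same and cancels. Therefore $h(\psi)\le CL^3J^{-1/3}$.

A node served by $\psi$ has $p_j(\psi)\ge1/(5J)$. It failed the test in Line 7 for all earlier vectors, so its smoother is $\Gamma_\calL(Z_j)=\Gamma(Z_j,\psi)$. All residuals are nonnegative, so those of the nodes served in this pass sum to at most $5Jh(\psi)\le CL^3J^{2/3}$. There are at most $L$ passes. Every other member that is not discarded has a thin design, and its residual is at most $\norm{\beta_j}^2/(BJ)^2\le J^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $v_0=\sigma^2P$ and $v_1=P$. Fix a nonrandom $\Gamma$ with $0\preceq\Gamma\preceq I$ and $\tr\Gamma\le P$. Dropping the node index, we have
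\begin{equation}\label{eq:decomp}
\Gamma^{(\chi)}y-\mathbf f=-(I-\Gamma)\mathbf f+\big(\Gamma^{(\chi)}\xi-\chi\diag(\Gamma)\mathbf f\big).
\end{equation}
The first term has squared norm at most $\res(\Gamma)$. For $\chi=0$, the second has mean square $\sigma^2\tr\Gamma^2\le v_0$. For $\chi=1$, its mean square is
\begin{equation}\label{eq:loo}
\sigma^2\Big(\tr\Gamma^2-\sum_s\Gamma_{ss}^2\Big)+\sum_s\Gamma_{ss}^2\mathbf f_s^2\le\tr\Gamma^2\le\tr\Gamma,
\end{equation}
which is at most $v_1$. Hence $\E\norm{\Gamma^{(\chi)}y-\mathbf f}^2\le(\sqrt{v_\chi}+\sqrt{\res(\Gamma)})^2$.

\emph{The box.} The box \eqref{eq:box} has squared diameter at most $V=4R^2D\le CL$. Let $d$ be the distance from $\mathbf f$ to the box. Projection onto a convex set is nonexpansive, so
\begin{equation}\label{eq:clip}
\norm{\hat{\mathbf f}^{(\chi)}-\mathbf f}\le\min\big\{\norm{\Gamma_\calL(Z)^{(\chi)}y-\mathbf f},\sqrt V\big\}+d .
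\end{equation}
Apply \eqref{eq:decomp} with $\Pi$ in place of $\Gamma$. The $s$-th entry of $\Pi^{(\chi)}y-\mathbf f$ is a constant of size at most $\sqrt{\Pi_{ss}}$ plus a centered sub-Gaussian variable with variance proxy $\Pi_{ss}$. Integrating its tail gives
\[
\E d^2\le\sum_s\Pi_{ss}\int_0^\infty4u\,e^{-(u+R-1)^2/2}\,du\le4De^{-(R-1)^2/2}\le1/J .
\]
If $J<L^3$, the theorem already follows from \eqref{eq:clip}, since then $\sqrt V+1\le CL^2J^{-1/6}$. Assume that $J\ge L^3$.

\emph{Exchanging the lists.} Let $\calL^+$ and $\calL^-$ be the lists of the two groups, and define
\[
g_j(\calL)=\min\Big\{\Big(\sqrt{v_\chi}+\sqrt{\res_j(\Gamma_\calL(Z_j))}\Big)^2,\ V\Big\}.
\]
Given the coins, the list $\calL^{-\varsigma_j}$ used by Node $j$ is independent of $\xi_j$. By \eqref{eq:clip} and Minkowski's inequality, the root mean square error to be bounded is at most
\begin{equation}\label{eq:reduce}
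\Big(\frac1J\,\E\sum_jg_j(\calL^{-\varsigma_j})\Big)^{1/2}+J^{-1/2}.
\end{equation}
Moreover,
\[
\sum_jg_j(\calL^{-\varsigma_j})-\sum_jg_j(\calL^{\varsigma_j})=\sum_j\varsigma_j\big(g_j(\calL^-)-g_j(\calL^+)\big)\le2\max_\calL\Big|\sum_j\varsigma_jg_j(\calL)\Big|,
\]
where the maximum runs over the family in Lemma~\ref{lem:progress}. For each fixed list, the last sum is sub-Gaussian with variance proxy $JV^2$. The expected maximum is therefore at most $CVL\sqrt J\le CL^2\sqrt J$.

By Lemmas \ref{lem:progress} and \ref{lem:bias} and the triangle inequality in $\R^J$, with probability at least $1-4/J$,
\[
\sum_jg_j(\calL^{\varsigma_j})\le\big(\sqrt{Jv_\chi}+CL^2J^{1/3}\big)^2+2VLJ^{2/3}.
\]
This sum is always at most $JV$, so the remaining event adds at most $4V$ to its mean. Substituting these bounds in \eqref{eq:reduce} gives $\sqrt{v_\chi}+CL^2J^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
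By Assumption~\ref{as:noise}, each term of \eqref{eq:regret} equals $\E(\hat y_t^j-f^j(x_t^j))^2$. Suppose first that all network sums are exact.

Take a time $t>2\tau$ and the corresponding $m=i\tau$. The list used by Node $j$ is independent of all samples of that node. For a fixed list, permuting the samples permutes the entries of $\hat{\mathbf f}^{(1)}$, because $\tilde M(Z)$ depends only on $Z^\top Z$ and both $\Gamma_\calL(Z)$ and $\Pi(Z)$ are conjugated by the permutation. The samples at times $1,\dots,m-1,t$ are exchangeable and have the same law as the first $m$ samples. Hence
\[
\E(\hat y_t^j-f^j(x_t^j))^2=\frac1m\,\E\norm{\hat{\mathbf f}_j^{(1)}-\mathbf f_j}^2,
\]
where the right side refers to the first $m$ samples. Apply Theorem~\ref{thm:fixed} conditionally on the inputs. The average over $j$ is at most $(\sqrt P+\varepsilon)^2/(i\tau)$. Each $i$ accounts for at most $\tau$ times, and $\sum_{i\le T}1/i\le1+\ln T$. This gives the first term of \eqref{eq:main}.

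For $t\le2\tau$, use the same symmetry together with \eqref{eq:decomp} and \eqref{eq:loo} for $\Pi$. The error is at most $\E\tr\Pi/t\le\min\{1,D/t\}$. Summing gives the second term.

It remains to account for gossip. The two runs need at most $6L$ sums. The entries of each sum are multiples of $K^{-20P}$, so a node recovers it exactly if its estimate of the mean has error below $K^{-20P}/(2J)$. The noise has bounded fourth moments, so $\E\sum_j(\norm{\tilde M_j}_F^2+\norm{\tilde N_j}_F^2)\le K^{CP}$. By \eqref{eq:gossip} and Markov's inequality, $CP\ln K/(\rho^2\delta)$ steps per sum make all sums of the two runs exact, except with probability $K^{-2}$. This is at most $CL^2/(\rho^2\delta)$ steps in total.

If a sum fails, the nodes stop after $L$ passes and use whatever lists they hold. The actual and the ideal predictions still lie in the same interval of length at most $2R$, by \eqref{eq:box}. Their mean squared difference is thus at most $4R^2K^{-2}\le C/(Jm)$. By Minkowski's inequality, this changes only the constant in $\varepsilon$.

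Finally, Node $j$ can carry out all exterior products in an orthonormal basis of an $r$-dimensional space containing the columns of its design. The spaces involved then have dimension $O(nD)$, which proves the claim on computation.
\end{proof}

\section{Lower bounds and conclusions}

The leading constant in Theorem~\ref{thm:main} is optimal, and it cannot be reached without communication. The argument is standard.

\begin{prop}\label{prop:lower}
Let $B\ge\sqrt D$. For every algorithm, even a centralized one that is told the shared subspace, some instance satisfying Assumptions \ref{as:model}--\ref{as:iid} has $\Reg_T\ge P\ln(1+T/(10P))$. For every algorithm without communication, some such instance has $\Reg_T\ge D\ln(1+T/(10D))$.
\end{prop}

\begin{proof}
Let $z(x)$ be uniform on the first $k$ standard basis vectors, and let the noise be standard normal. Draw the first $k$ entries of $\beta_j$ independently from the density $\cos^2(\pi u/2)$ on $[-1,1]$, and set the others to zero. For the first claim, take $k=P$ and draw the $\beta_j$ independently. For the second, take $k=D$ and give all nodes the same vector.

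In both cases, the only data about $\beta_j$ available to Node $j$ at time $t$ are its own $t-1$ samples. Their Fisher information for each entry is $(t-1)/k$, and that of the prior is $\pi^2<10$. The van Trees inequality \cite{GL} bounds the Bayes squared error from below by the reciprocal of the sum of these two numbers. Thus the Bayes regret is at least $\sum_{t\le T}k/(t-1+10k)\ge k\ln(1+T/(10k))$.
\end{proof}

If the weights are confined to the simplex, as in \cite{OJ}, the first bound holds with $P-1$ in place of $P$ for $P\ge2$, because a cube of dimension $P-1$ lies in a simplex with $P$ vertices. Some condition such as Assumption~\ref{as:iid} is also needed for a bound free of $D$. If all nodes see the same $D$ basis vectors in turn, labeled by common random signs, each pays at least $\min\{T,D\}$.

The restrictions on $P$ and on the noise are computational. In Learning Parity with Noise (LPN), an example is a uniform $x\in\{\pm1\}^k$ with label $\prod_{i\in I}x_i$, flipped with probability $1/10$, where $I$ is a secret random set. The best known attacks take time $2^{O(k/\ln k)}$ \cite{BKW}. The next proof uses the interpolation idea of \cite{Daniely}.

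\begin{prop}\label{prop:hard}
Assume that no algorithm running in time $2^{k^{0.6}}$ distinguishes LPN examples from examples with independent uniform labels with constant advantage. Fix an integer $a\ge2$. Then no algorithm, even a centralized one, that runs in time polynomial in $D$, $J$, $T$ and $\ln B$ guarantees $\Reg_T\le T/4$ for $J=D^a$ and all large $D$ in either of the following settings:
\begin{enumerate}
\item Assumptions \ref{as:model}--\ref{as:iid} hold with $\sigma=0$, $\log_2D\le P\le(\log_2D)^2$ and $T=P^a$.
\item Assumptions \ref{as:model} and \ref{as:iid} hold with $P=1$, the labels are in $\{\pm1\}$, and $T\ge(\log_2D)^a$.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that $I\ne\emptyset$. Let $q$ be an odd integer of order $\ln^2k$. A \emph{bundle} with label $y$ consists of $q$ independent examples with that label, obtained by rejection sampling. Call it \emph{clean} if the majority of their true parities is $y$ and each example has $|\sum_{i\in I}x_i|\le\sqrt k\ln k$. By Hoeffding's inequality, for either $y$, an LPN bundle is clean with probability $1-k^{-\omega(1)}$.

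The parity is a function of $\sum_{i\in I}x_i$, so on the stated range it agrees with a polynomial of degree at most $2\sqrt k\ln k$. Composing with the multilinear form of majority gives a polynomial $f$, of degree at most $2q\sqrt k\ln k$ in the bits of a bundle, that equals $y$ on every clean bundle. Its coefficients have polynomially many bits in $k$.

Let $T=k^a$. Take $P=k$ in the first setting and $P=1$ in the second. An input consists of $P$ independent bundles with a common uniform label. Let $z_p$ list the multilinear monomials, up to the above degree, of the $p$-th bundle, and let $f_p$ be $f$ applied to that bundle. Then $2^{\sqrt k}\le D\le2^{k^{1/2+o(1)}}$, and $\ln B$ is polynomial in $k$. For each node, draw $4T$ labeled inputs and let the node sample uniformly from them.

Call $p$ \emph{good} for a node if the $p$-th bundle is clean in all its $4T$ inputs. Given the labels, these events are independent over $p$, and each has probability $1-o(1)$. If Node $j$ has a good $p$, set $f^j=f_p$, which fits its data exactly. Otherwise set $f^j=0$. In the first setting, all nodes have a good $p$ with probability at least $1-J2^{-k}=1-o(1)$, and the instance is then valid with $\sigma=0$. In the second, the comparator has expected average loss $o(1)$.

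Clip the predictions to $[-1,1]$, which cannot increase the loss. On LPN examples, the assumed algorithm then has expected average loss at most $1/4+o(1)$. If the labels are independent of the examples, each round presents a new draw from the node's $4T$ inputs with probability at least $3/4$, so the expected average loss is at least $3/4$. The average loss lies in $[0,4]$, so this gives a distinguisher with constant advantage and running time $2^{k^{1/2+o(1)}}$, a contradiction.
\end{proof}

For a fixed number of kernels, a sufficiently large gossiping network can thus match, in polynomial time, the leading regret term of nodes that are handed the shared functions. Two limitations remain. The required size, $J\gg L^{12}$, is polynomial but far beyond practical networks, and we have not optimized the exponent. The cancellation in Lemma~\ref{lem:bias} also uses the common noise variance. We leave open whether a number of nodes nearly linear in $D$ suffices in polynomial time, and whether unknown node-specific variances can be allowed.

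\end{document}
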